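# High-Precision Polynomial Optimization in Fixed Dimension at a Cost Nearly Linear in the Mesh Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of maximizing a polynomial by search on a mesh grows exponentially with the number $L$ of required binary digits. We show that the values on a single optimal mesh support a much faster method. On any fixed compact semialgebraic set of dimension $\beta$, a randomized algorithm maximizes a polynomial of degree $n$, within $2^{-L}$ times its range, from $O(n^\beta)$ mesh values and with $O(n^\beta L^{3+\delta})$ bit operations. Here $\log_2 n\le L\le n$, and $\delta>0$ is arbitrary. No genericity or conditioning assumption is made on the polynomial. The same bound holds on a box with a fixed number of constraints of degree $n$, if these may be violated by $2^{-L}$. The main step is an amortized bound for tracking all the paths of a polynomial homotopy.

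**Keywords:** optimal polynomial meshes; global polynomial optimization; homotopy continuation; bit complexity.

**2020 AMS subject classification:** 41A17, 65H14, 65K05, 90C23

## 1 Introduction

This paper shows that, in fixed dimension, polynomial meshes can be used for global optimization to high precision, at a cost close to that of reading the mesh values.

Let $K\subset\mathbb R^d$ be compact. Let $\mathbb P_n^d$ be the space of real polynomials of total degree at most $n$, and $N_n$ the dimension of its restriction to $K$. Following Calvi and Levenberg [2], finite sets $\mathcal A_n\subset K$ of polynomially growing cardinality form a *polynomial mesh* if

$$\|p\|_K\le c\,\|p\|_{\mathcal A_n},\qquad p\in\mathbb P_n^d, \tag{1}$$

with $c$ independent of $n$. The mesh is *optimal* if $\operatorname{card}(\mathcal A_n)=O(N_n)$. A semialgebraic set of dimension $\beta$ has a projection with nonempty interior in $\mathbb R^\beta$, so in this case $N_n\ge\binom{n+\beta}{\beta}$.

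Write $\overline p$ and $\underline p$ for the extrema of $p$ on $K$. Vianello [1] showed that search on a refined optimal mesh gives the error $\varepsilon(\overline p-\underline p)$ with $O((n/\varepsilon)^\beta)$ evaluations. He judged the method unsuitable for high precision, and suggested using it to start a more refined procedure. Better estimates for plain search, such as those in [3,4], cannot remove the difficulty. The polynomials $-\|x-x_0\|_2^2$ already force an $O(\sqrt\varepsilon)$-net, whose size is exponential in $L=\log_2(1/\varepsilon)$.

We prove that the mesh need not be refined at all. For a fixed compact semialgebraic set and $\log_2n\le L\le n$, the values on $O(n^\beta)$ points, followed by

$$O(n^\beta L^{3+\delta}) \tag{2}$$

bit operations, give the error $2^{-L}(\overline p-\underline p)$ with probability at least $3/4$ (Theorem 1). The exponent of $n$ is optimal for methods that read a fixed set of values, and the exponent of $L$ does not depend on the dimension. Theorem 2 gives the same bound on a box, for all $L\ge\log_2n$, with a fixed number of constraints of degree $n$ that are satisfied up to $2^{-L}$.

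To our knowledge, no worst-case bound nearly linear in $n^d$ and polynomial in $L$ was available for $d\ge2$. Exact algebraic methods cost $n^{O(d)}$ [6]. Even for generic systems, the fast solver of van der Hoeven and Lecerf [7] is nearly quadratic in the number of solutions, which here is of order $n^d$. For sums of squares, the worst-case rates announced in [5] require a degree that is a power of $1/\varepsilon$. Lairez [8] finds one zero of a random system in quasilinear average time, whereas we must compare all the critical points of an arbitrary polynomial.

The proof cuts the domain into $O((n/L)^\beta)$ cells, on which the objective has numerical degree $O(L)$. On each cell we find the critical points by a homotopy. The key observation is that the homotopy curve has $k^d$ sheets but only $O(k^{d+1})$ ramification points, where $k$ is the degree, and that each ramification point slows down only the paths that reach it.

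Several ingredients are borrowed. Degree reduction by subdivision is used in practice in [10], and Moroz [9] made it the basis of quasilinear univariate algorithms. Perturbation by high powers appears in [6,14], and total degree homotopies are classical [15]. Telen, Van Barel and Verschelde [13] choose the step size from the nearest singularity. Lemma 1 is the tabulation method of Kedlaya and Umans [11], whose numerical use is due to Ghosh et al. [12]. Pleśniak [22] used analytic parametrizations to build meshes on subanalytic sets.

Throughout, $d$, $K$, $\delta>0$ and the number $s$ of constraints are fixed, and constants may depend on them. *Cost* means bit operations on a random access machine, with fast integer and polynomial arithmetic [16]. Since $\delta$ is arbitrary, it absorbs logarithmic factors. A *$B$-bit number* is a multiple of $2^{-B}$ of modulus at most $2^B$; complex numbers are treated as pairs. We write $|\cdot|$ for the maximum norm and its operator norm, and $\|q\|_1$ for the sum of the moduli of the monomial or Fourier coefficients of $q$.

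An algorithm *maximizes $P$ with accuracy $\varepsilon$* if it always returns a point $x$ of the domain and the value $P(x)$ within $\varepsilon$, and if $P(x)\ge\max P-\varepsilon$ with probability at least $3/4$. Repetition reduces the failure probability exponentially.

## 2 Optimization on a Single Cell

We first make the cost of an evaluation almost independent of the number of coefficients.

**Lemma 1** (cf. [11,12]). *Let $1\le k\le B$, and let $f\in\mathbb P_k^d$ have $O(B)$-bit coefficients. After a precomputation of cost $O(k^dB^{1+\delta})$, one can evaluate $f$ to $O(B)$ digits, at any $O(B)$-bit point of a fixed bounded subset of $\mathbb C^d$, with cost $O(B^{1+\delta})$.*

**Proof.** Fix an integer $\sigma>3/\delta$, and put $b=\lceil(k+1)^{1/\sigma}\rceil$ and $\mu=d\sigma$. Then $b^\mu=O(k^d)$. In this proof $\tilde O$ hides powers of $\log B$.

Expanding the exponents in base $b$, we write $f$ as a polynomial of degree less than $b$ in each of the $\mu$ quantities $y_i^{b^j}$, $0\le j<\sigma$. It suffices to know these quantities to $O(B)$ digits. After clearing denominators, we need the exact value $g(u+iv)$, where $g$ is a fixed integer polynomial with $O(bB)$-bit coefficients and $u,v$ are $O(B)$-bit integer vectors. This value is obtained by interpolation from $g(u+lv)$, $l=0,\dots,\mu b$. We may therefore assume that the argument is an integer vector.

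The value then has $O(bB)$ bits, so it is determined by its residues modulo the primes $\ell\le CbB$. For each $\ell$, replace the coefficients and the arguments by their residues in $[0,\ell)$, and call the new polynomial $g_\ell$. Its value is an integer with $O(b\log B)$ bits, determined by its residues modulo the primes $\ell'\le Cb\log B$.

For every pair $(\ell,\ell')$, tabulate $g_\ell$ on $(\mathbb Z/\ell'\mathbb Z)^\mu$. There are $\tilde O(b^2B)$ tables, each with $\tilde O(k^d)$ entries. Each is filled, one variable at a time, with cost $\tilde O(bk^d)$. The precomputation thus costs $\tilde O(b^3k^dB)$. An evaluation consists of reductions, look-ups, Chinese remaindering and the interpolation above, and costs $\tilde O(b^3B)$. Finally, $b^3=O(B^{3/\sigma})$. $\square$

The next proposition is the main step. We write $y^k=(y_1^k,\dots,y_d^k)$.

**Proposition 1.** *Let $2\le k\le B$ and $t^*=1-2^{-B}$. Let $f=(f_1,\dots,f_d)$, where each $f_i\in\mathbb P_{k-1}^d$ has $O(B)$-bit coefficients and $\|f_i\|_1\le1/4$. A randomized algorithm of cost $O(k^dB^{3+\delta})$ chooses $a\in\mathbb C^d$ with $|a|\le1$ and, with probability at least $7/8$, approximates within $2^{-B}$ all the $k^d$ complex solutions of*

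$$y^k+t^*f(y)=2^{-B}a. \tag{3}$$

**Proof.** Set

$$\Phi_t(y)=y^k+tf(y),\qquad H(y,t)=\Phi_t(y)-(1-t)a.$$

Since $\deg f<k$, the map $(y,t)\mapsto(\Phi_t(y),t)$ is proper. Suppose that $t\in\mathbb C$, $|t|\le1$ and $|\Phi_t(y)|\le2$. Then $Y=\max(1,|y|)$ satisfies $Y^k\le2+Y^k/4$, whence

$$|y|\le2,\qquad |f(y)|\le1. \tag{4}$$

*Step 1: the choice of $a$.* Let $Z\subset\mathbb C^d=\mathbb R^{2d}$ be the union of

- the critical values of the maps $y\mapsto\Phi_t(y)/(1-t)$, for real $t\in[0,1)$;
- the critical values of the map $(y,t)\mapsto\Phi_t(y)/(1-t)$ on $\mathbb C^d\times(\mathbb C\setminus\{1\})$.

The first set is a one-parameter semialgebraic family of sets of real codimension at least two. The second has measure zero by Sard's theorem. So $Z$ has empty interior.

Moreover, $Z$ is defined by a formula with $O(1)$ variables and $O(1)$ polynomials of degree $O(k)$. By quantifier elimination [6, Chapter 14], it is described by $k^{O(1)}$ nonzero polynomials of degree $k^{O(1)}$, and it lies in the zero set of their product.

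Wongkew's theorem [17] bounds the volume, within a fixed ball, of the $\gamma$-neighbourhood of a real hypersurface of degree $D$ by $O(D\gamma)$ when $D\gamma\le1$. Choose $a$ uniformly in $[0,1/2]^{2d}$ and round it to $O(\log k)$ digits. For a suitable $\gamma=k^{-O(1)}\le1$, the polydisc $U=\{w:|w-a|<\gamma\}$ then misses $Z$ with probability at least $7/8$. We assume this from now on. The algorithm is stopped if it exceeds the cost bound proved below.

The set $\{(y,t):0\le t<1,\ |H(y,t)|<\gamma(1-t)\}$ covers $U\times[0,1)$ through the map $(y,t)\mapsto(\Phi_t(y)/(1-t),t)$. The covering is trivial, and it has $k^d$ sheets, as one sees at $t=0$. Denote its sections by $Y_j(w,t)$. They are holomorphic in $w$ and bounded by $2$.

The paths to be followed are $y_j(t)=Y_j(a,t)$. Cauchy's estimate gives

$$|D_yH(y_j(t),t)^{-1}|\le\frac{2}{\gamma(1-t)}. \tag{5}$$

Suppose that a continuous curve $z$, defined on a subinterval of $[0,1)$, meets $y_j$ and satisfies $|H(z(t),t)|\le\lambda\gamma(1-t)$ with $\lambda<1$. Then it stays in the $j$-th sheet, and the Schwarz lemma gives

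$$|z(t)-y_j(t)|\le4\lambda \tag{6}$$

on the whole subinterval.

*Step 2: radii of convergence.* Let $r_j(t)$ be the minimum of $(1-t)/2$ and the radius of convergence of $y_j$ at $t$. This function is $1$-Lipschitz. By (4), the continuation of $y_j$ to the disc $|\tau-t|<r_j(t)$ is bounded by $2$. We claim that

$$r_j(t)\ge\frac{\gamma(1-t)}8,\qquad \sum_{j=1}^{k^d}\int_0^{t^*}\frac{dt}{r_j(t)}=O\big(k^d(B+k\log k)\big). \tag{7}$$

The point $Y_j(w,t)$ is a zero of $H(\cdot,\tau)$ exactly when

$$w=a-\frac{\tau-t}{1-t}\big(a+f(Y_j(w,t))\big).$$

The last factor is bounded by $2$ on $U$, so its derivative is bounded by $4/\gamma$ for $|w-a|\le\gamma/2$. If $|\tau-t|\le\gamma(1-t)/8$, the right-hand side is a contraction of this smaller polydisc into itself. Its fixed point is holomorphic in $\tau$, which proves the first estimate.

For the second, consider the curve $X=\{H=0,\ t\ne1\}\subset\mathbb C^{d+1}$. It is smooth because $a\notin Z$. Let $S$ run over the ramification points of its projection to the $t$-axis, with indices $e_S\ge2$ and projections $\tau_S$.

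Put $J=\det D_yH$. By properness, every component of $X$ meets $t=0$, where $J\ne0$. So $J$ has finitely many zeros on $X$. Near $S$, choose a local parameter $u$ with $t=\tau_S+u^{e_S}$. Then $dy/du\ne0$ at $S$, and Cramer's rule gives

$$J\,\frac{dy}{du}=-e_Su^{e_S-1}\operatorname{adj}(D_yH)\,\partial_tH.$$

Hence $J$ vanishes at $S$ to order at least $e_S-1$. As polynomials in $(y,t)$, the $H_i$ have degree $k$, and $J$ has degree at most $dk$. Bézout's inequality yields

$$\sum_Se_S\le2\sum_S(e_S-1)\le2dk^{d+1}. \tag{8}$$

Fix $t$. If $r_j(t)<(1-t)/2$, the continuation of $y_j$ has a singular point on its circle of convergence. Along the radius to that point it tends to a point $S$ of $X$. This point must be ramified, since otherwise the continuation would extend further. Thus $r_j(t)=|t-\tau_S|$.

At most $e_S$ indices $j$ lead to the same $S$. Indeed, their continuations along the segment from $t$ to $\tau_S$ are distinct analytic functions, and $X$ has only $e_S$ sheets near $S$. Therefore

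$$\sum_j\frac1{r_j(t)}\le\frac{2k^d}{1-t}+\sum_S\frac{e_S}{|t-\tau_S|}\,\mathbf 1\Big[\frac{\gamma(1-t)}8\le|t-\tau_S|\le\frac{1-t}2\Big].$$

Where the indicator is nonzero, $\gamma|1-\tau_S|/12\le|t-\tau_S|\le|1-\tau_S|$. The term belonging to $S$ therefore has integral at most $e_S(2+2\log(12/\gamma))=O(e_S\log k)$. Together with (8), this proves (7).

*Step 3: following one path.* For $t\le t^*$, the bound (5) is $2^{O(B)}$, and so are the second derivatives of $H$ for $|y|\le3$. Hence there is $\zeta=2^{-O(B)}\le2^{-B-1}$ such that Newton's method converges quadratically to $y_j(t)$ from any point within distance $\zeta$. Choose a power of two $m=O(B)$ with

$$6^k5^{-m-1}\le(\zeta/8)\,\gamma\,2^{-B-1}. \tag{9}$$

The state of the algorithm is $(t,h,z)$, where $z$ is a vector polynomial of degree at most $m$ and

$$|z(u)-y_j(t+hu)|\le\zeta,\qquad 0\le u\le1. \tag{10}$$

We start with $t=0$, with a constant $z$ approximating a solution of $y^k=a$, and with a sufficiently small power of two $h=2^{-O(B)}$. Then (10) holds by (7) and Cauchy's estimate. We repeat the following operations.

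1. If $t+h\ge t^*$, return $z((t^*-t)/h)$.
2. Apply Newton's method to the points $z(i/m)$, $0\le i\le m$. Compute the polynomial $\tilde z(u)=\sum_{i=0}^m z_iu^i$ that interpolates $y_j(t+hu)$ at the nodes $i/m$.
3. If $h\le(1-t)/32$ and $\sum_i|z_i|16^i\le4$, *accept* and pass to $(t+h,2h,\tilde z(1+2u))$. Otherwise *reject* and pass to $(t,h/2,z(u/2))$.

The linear maps involved have norms $2^{O(m)}$. With $O(B)$ digits we can therefore keep the error in the test below $1$, and the rounding error in $z$ below $\zeta/2$ over an acceptance and $O(B)$ subsequent rejections. We see below that longer runs of rejections do not occur. In the analysis, $\tilde z$ denotes the exact interpolant.

A rejection clearly preserves (10). After an acceptance, $|\tilde z|\le5$ on the disc $|u|\le16$. The polynomial $E(u)=H(\tilde z(u),t+hu)$ is bounded there by $6^k$, and it vanishes at the $m+1$ nodes. The maximum principle, applied to $E(u)/\prod_i(u-i/m)$, gives

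$$|E(u)|\le6^k(3/15)^{m+1},\qquad 0\le u\le3.$$

By (9) and (6), $|\tilde z(u)-y_j(t+hu)|\le\zeta/2$ on $[0,3]$. So (10) is preserved. In particular, the algorithm never jumps to another path.

*Step 4: the number of steps.* Put $x=h/r_j(t)$. If $x\le1/100$, Cauchy's estimate bounds the divided differences of order $i$ of $y_j(t+hu)$ on $[0,1]$ by $2\cdot99^{-i}$. Newton's interpolation formula then gives

$$\sum_i|z_i|16^i\le2\sum_i(17/99)^i<3,$$

and the step is accepted. By (7), $h$ always remains at least $2^{-O(B)}$. Hence $t$ and $h$ have $O(B)$ bits, and runs of rejections have length $O(B)$.

After a rejection, $x>1/200$. After an acceptance, the Lipschitz property shows that the new value of $x$ is at least $2x/(1+x)$. So $x\ge1/200$ at all times after $O(B)$ initial steps. From then on, each accepted step satisfies

$$\int_t^{t+h}\frac{d\tau}{r_j(\tau)}\ge\frac{x}{1+x}\ge\frac1{201}.$$

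The numbers of acceptances and rejections differ by $O(B)$, since they double and halve $h$. By (7), all the paths together take $O(k^dB\log B)$ steps.

A step requires $O(B\log B)$ evaluations of $H$ and $D_yH$, each of cost $O(B^{1+\delta})$ by Lemma 1. It also requires a multipoint evaluation at the nodes $i/m$, an interpolation and an affine substitution. These have degree $O(B)$ and $O(B)$-bit data, so they cost $O(B^{2+\delta})$ [16]. Summing and adjusting $\delta$ completes the proof. $\square$

We now apply this to the objective

$$P=q_0-\sum_{i=1}^s\min(q_i,0)^2. \tag{11}$$

The penalty terms will account for constraints, and $s=0$ is allowed.

**Proposition 2.** *Let $1\le\nu\le\Lambda$, and let $q_0,\dots,q_s\in\mathbb P_\nu^d$ have $O(\Lambda)$-bit coefficients. Then $P$ can be maximized on $[-1,1]^d$ with accuracy $2^{-\Lambda}$ and cost $O(\nu^d\Lambda^{3+\delta})$.*

**Proof.** Let $k=4\nu$, and let $\rho$ be the largest power of two not exceeding $2^{-\Lambda}/(16d)$. Take $v$ uniformly in $[0,\rho]^d$; the algorithm will read only finitely many of its digits. Let $x^*$ maximize

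$$P(x)+\frac{\rho}{k+1}\sum_ix_i^{k+1}-v\cdot x$$

on the box. Then $P(x^*)\ge\max P-4d\rho$.

We list all the vertices as candidates. We may thus suppose that $x^*$ is in the relative interior of a face of dimension $e\ge1$. Put $I=\{i\ge1:q_i(x^*)<0\}$, and let $Q$ be the restriction of $q_0-\sum_{i\in I}q_i^2$ to the face. Since $P$ is $C^1$, the free coordinates of $x^*$ solve

$$G(x):=\rho x^k+\nabla Q(x)=v', \tag{12}$$

where $v'$ consists of the corresponding coordinates of $v$. The algorithm treats all the $O(1)$ possible pairs of a face and a set $I$.

By the area formula, $G$ maps $\{x\in[-1,1]^e:|\det DG(x)|\le\lambda\}$ to a set of measure at most $2^e\lambda$. Take for $\lambda$ a small constant times $\rho^d$. With probability at least $7/8$, all the solutions in the box of all the systems (12) then satisfy $|\det DG|>\lambda$. In particular, $|DG(x^*)^{-1}|\le2^{O(\Lambda)}$.

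Let $R$ be the least power of two with

$$R^{2\nu}\ge4\big(1+\max_i\|\partial_iQ\|_1/\rho\big).$$

Then $R^k=2^{O(\Lambda)}$. The substitution $x=Ry$ turns (12) into

$$y^k+f(y)=0,\qquad f(y)=\frac{\nabla Q(Ry)-v'}{\rho R^k},$$

where $\deg f<2\nu$ and $\|f_i\|_1\le1/4$. At the zero $y^*$ corresponding to $x^*$, the inverse Jacobian is bounded by $2^{O(\Lambda)}$. So are the second derivatives for $|y|\le2$.

Round $v$ down to $B$ digits and apply Proposition 1 in $e$ variables. The resulting system (3) differs from $y^k+f(y)=0$ by $2^{O(\Lambda)-B}$ in coefficient norm. If $B$ is a sufficiently large multiple of $\Lambda$, the Newton–Kantorovich theorem shows that (3) has a solution within $2^{O(\Lambda)-B}$ of $y^*$.

Multiply the computed solutions by $R$, take real parts, and project onto the face. This gives $O(\nu^d)$ candidates in all. With probability at least $(7/8)^2>3/4$, one of them is within $2^{O(\Lambda)-B}$ of $x^*$. Since $P$ has Lipschitz constant $2^{O(\Lambda)}$, it remains to evaluate $P$ at the candidates by Lemma 1 and to return the best. $\square$

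## 3 High-Precision Optimization on Optimal Meshes

Proposition 2 requires the number of digits to be at least the degree. Subdivision removes this restriction.

**Proposition 3.** *Let $q_0,\dots,q_s$ be real trigonometric polynomials of degree at most $\nu$ in each of $d$ variables, with $O(\Lambda)$-bit coefficients, where $\Lambda\ge\log_2\nu\ge1$. Then (11) can be maximized with accuracy $2^{-\Lambda}$ and cost $O((\nu+\Lambda)^d\Lambda^{3+\delta})$.*

**Proof.** Let $M\ge1$ be the least power of two with $M\ge\nu/\Lambda$. Cover the period cube by the $M^d$ cells

$$\theta=(2\pi l+\pi x)/M,\qquad x\in[-1,1]^d,\quad l\in\{0,\dots,M-1\}^d.$$

In each term $e^{i\kappa\cdot\theta}$, replace the factors $e^{i\pi\kappa_jx_j/M}$ by their Taylor polynomials of degree $\nu'=C\Lambda$. Since $|\kappa_j|/M\le\Lambda$, each factor changes by at most $(e\pi\Lambda/\nu')^{\nu'}$, and its Taylor polynomial has coefficient norm at most $e^{\pi\Lambda}$. For large $C$ we obtain, on each cell, algebraic polynomials of degree $O(\Lambda)$ with $O(\Lambda)$-bit coefficients, whose objective (11) is within $2^{-\Lambda-3}$ of the original one.

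In one variable, the coefficient of $x^j$ on cell $l$ is obtained from the Fourier coefficients $b_\kappa$ as

$$\sum_{|\kappa|\le\nu}b_\kappa\frac{(i\pi\kappa/M)^j}{j!}\,e^{2\pi i\kappa l/M}.$$

For each $j$, group the frequencies modulo $M$ and use one FFT. This takes $O(\Lambda(\nu+\Lambda))$ arithmetic operations in all, and produces $M(\nu'+1)=O(\nu+\Lambda)$ numbers. In $d$ variables we apply this map along each axis, with $O(\Lambda(\nu+\Lambda)^d)$ operations. All the linear maps have norms $2^{O(\Lambda)}$, so $O(\Lambda)$ digits suffice.

Apply Proposition 2 on every cell, with accuracy $2^{-\Lambda-3}$ or better, and return the best point. Only the run on a cell containing a global maximizer has to succeed. The cost is $O(M^d\Lambda^{d+3+\delta})$. $\square$

To treat a general domain we use two published theorems.

- *Hironaka [18].* An algebraic variety over a field of characteristic zero is the image of a smooth variety under a proper morphism that is an isomorphism over the regular locus.
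- *Sadullaev [19].* Let $W$ be an irreducible complex algebraic variety, and let $E\subset W$ be compact and not pluripolar in $W$. On each bounded subset of $W$ there is a constant $C$ such that $|p|\le e^{C\deg p}\|p\|_E$ for all polynomials $p$.

**Lemma 2.** *Let $K$ be a compact semialgebraic set of dimension $\beta\ge1$. There are constants $C,\eta>0$ and finitely many $2\pi$-periodic analytic maps $\varphi:\mathbb R^\beta\to K$, whose images cover $K$, and whose holomorphic extensions satisfy*

$$|p(\varphi(\theta))|\le e^{Cn}\|p\|_K,\qquad |\operatorname{Im}\theta|\le\eta,\quad p\in\mathbb P_n^d. \tag{13}$$

**Proof.** The set $K$ is a finite union of sets $\{g_1\ge0,\dots,g_l\ge0\}$ [21, Theorem 2.7.2]. Each is the projection of a compact real algebraic set $\{(x,w):w_i^2=g_i(x)\}$ of the same dimension.

Resolve the singularities of its Zariski closure, and repeat with its singular locus, which has lower dimension. This covers $K$ by the images of finitely many compact real algebraic manifolds of dimension at most $\beta$. Cover these by finitely many coordinate cubes, adding dummy variables if necessary. We obtain maps $\psi:[-1,1]^\beta\to K$, analytic and algebraic near the cube, whose images cover $K$.

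The graph of the holomorphic extension of $\psi$ lies in an irreducible variety $W$ of dimension $\beta$. Off a proper analytic subset, this graph is open in the regular part of $W$. A real cube is not pluripolar in $\mathbb C^\beta$, so the graph over $[-1,1]^\beta$ is not pluripolar in $W$. Sadullaev's theorem now gives (13) for $\varphi(\theta)=\psi(\cos\theta_1,\dots,\cos\theta_\beta)$. $\square$

A computed point of $K$ will be specified by one of these maps and a parameter $\theta$.

**Theorem 1.** *Let $K\subset\mathbb R^d$ be a compact semialgebraic set of dimension $\beta\ge1$, and let $\delta>0$. There are a constant $C_0$ and an optimal polynomial mesh $\{\mathcal A_n\}$ of $K$, with $\operatorname{card}(\mathcal A_n)=O(n^\beta)$, that have the following property.*

*Let $n\ge2$ and $\log_2n\le L\le n$. Let $p\in\mathbb P_n^d$ satisfy $\|p\|_{\mathcal A_n}\le1$, and suppose that its values on $\mathcal A_n$ are given within $2^{-C_0L}$. Then a randomized algorithm maximizes $p$ on $K$ with accuracy $2^{-L}$ and cost $O(n^\beta L^{3+\delta})$.*

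**Proof.** For each map of Lemma 2 put $F=p\circ\varphi$. By (13), its Fourier coefficients satisfy $|\hat F(\kappa)|\le e^{Cn-\eta|\kappa|}\|p\|_K$. If $\nu$ is a sufficiently large fixed multiple of $n$, the partial sum $T$ over $|\kappa|\le\nu$ therefore satisfies

$$(2\nu+1)^\beta\|F-T\|_\infty\le2^{-n-\beta-6}\|p\|_K. \tag{14}$$

Let $m$ be the power of two in $[4\nu,8\nu)$, and let $\Gamma$ be the uniform periodic grid with $m$ points per axis. Define

$$\mathcal A_n=\bigcup_\varphi\varphi(\Gamma).$$

In one variable, $m$ equispaced points are norming for real trigonometric polynomials of degree $\nu$, with constant $1/\cos(\pi\nu/m)\le\sqrt2$; cf. [20]. Hence $\|T\|_\infty\le2^{\beta/2}\|T\|_\Gamma$. With (14) this gives

$$\|p\|_K\le2^{\beta/2}\|p\|_{\mathcal A_n}+\tfrac12\|p\|_K.$$

So (1) holds with $c=2^{\beta+1}$, and the mesh is optimal.

An FFT of the data on $\Gamma$ gives each coefficient of $T$ with error at most $\|F-T\|_\infty+2^{1-C_0L}$. Since $\log_2n\le L\le n$, for large $C_0$ the computed trigonometric polynomial $\tilde T$ satisfies

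$$\|\tilde T-F\|_\infty\le(2\nu+1)^\beta\big(2\|F-T\|_\infty+2^{1-C_0L}\big)\le2^{-L-3}.$$

Apply Proposition 3 to each $\tilde T$, in $\beta$ variables, with $s=0$ and $L+3\le\Lambda=O(L)$. Return the best of the points $\varphi(\theta)$. If the run succeeds for a map whose image contains a maximizer, the total error is at most $5\cdot2^{-L-3}$. The cost is $O(n^\beta L^{3+\delta})$. $\square$

If a nonconstant $p$ is first shifted and scaled so that its mesh values range from $0$ to $1$, the error in Theorem 1 becomes at most $2^{-L}(\overline p-\underline p)$, as required in [1]. For $L>n$ one applies the theorem with $n$ replaced by $L$.

The number of sample points has the least possible order. On fewer than $N_n$ points of $K$, some nonconstant $p$ vanishes identically. Large multiples of $p$ and $-p$ then give the same data, but have no common approximate maximizer. Moreover, (2) exceeds the length of the data by only a factor $O(L^{2+\delta})$.

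On a box, constraints of high degree can be part of the input.

**Theorem 2.** *Fix $d$, $s$ and $\delta>0$. Let $n\ge2$ and $L\ge\log_2n$. Let $p,g_1,\dots,g_s\in\mathbb P_n^d$ be bounded in modulus by $1$ on $[-1,1]^d$, and let their Chebyshev coefficients be given within $2^{-C_0L}$, for a suitable constant $C_0$. Suppose that*

$$K=\{x\in[-1,1]^d:g_1(x)\ge0,\dots,g_s(x)\ge0\}$$

*is nonempty. A randomized algorithm of cost $O(n^dL^{3+\delta})$ returns $x\in[-1,1]^d$ such that, with probability at least $3/4$,*

$$p(x)\ge\max_Kp-2^{-L},\qquad g_i(x)\ge-2^{-L}\quad(1\le i\le s).$$

*The constants depend only on $d$, $s$ and $\delta$.*

**Proof.** In (11) take $q_0=p$ and $q_i=2^{L+1}g_i$. On the box, $\max P\ge\max_Kp\ge-1$. Any $x$ with $P(x)\ge\max P-2^{-L}$ therefore satisfies the first inequality. It also satisfies

$$4^{L+1}\sum_i\min(g_i(x),0)^2\le3,$$

which gives the others. For large $C_0$, the errors in the data change $P$ by at most $2^{-L-3}$.

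If $L\le n$, substitute $x_j=\cos\theta_j$ and use Proposition 3 with $\Lambda=O(L)$. If $L>n$, convert to the monomial basis, one variable at a time, with $O(n^{d+1})$ operations on $O(L)$-bit numbers, and use Proposition 2. In both cases $P$ is $2^{O(L)}$-Lipschitz, so $x$ may be rounded to $O(L)$ digits. $\square$

Table 1 compares the bounds. At $L=n$, for example, the cost is $O(n^{d+3+\delta})$, for an input of length of order $n^{d+1}$.

**Table 1** Maximizing a polynomial of degree $n$ on $[-1,1]^d$ to $L\ge\log_2n$ digits, with $d$ fixed.

| Method | Cost |
|---|---|
| Search on an optimal mesh [1] | $O(n^d2^{dL})$ evaluations |
| Search on a Chebyshev grid [3] | $O(n^d2^{dL/2})$ evaluations |
| Exact algebraic methods [6] | $n^{O(d)}L^{O(1)}$ bit operations |
| Theorem 2 (randomized) | $O(n^dL^{3+\delta})$ bit operations |

For the spherical and toroidal caps of [1], no resolution of singularities is needed. In the usual angular coordinates, write the restricted angle as $\theta_0+\omega\cos u$. This gives a single entire periodic map onto the cap, and (13) follows from Sadullaev's theorem on the complexified surface. Thus, for $\log_2n\le L\le n$, we need $O(n^2)$ values and $O(n^2L^{3+\delta})$ bit operations, where the estimate of [1] calls for $O(n^24^L)$ values.

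## 4 Conclusion

On a fixed compact semialgebraic set, the values on one optimal mesh give up to $n$ digits of the global maximum. The cost per mesh point is a fixed power of the number of digits, once that number exceeds $\log_2n$. This remains true when the maximizers are degenerate, clustered or not isolated.

These are complexity bounds, and we have not implemented the method. The constants grow with the dimension, and the tables of Lemma 1 are not practical. With ordinary evaluation in their place, the same proof gives $O(n^\beta L^{\beta+3+\delta})$, with the same dependence on the mesh size. We do not know whether (2) can be attained deterministically, or whether its exponent $3+\delta$ can be lowered to $1+\delta$.
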